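\documentclass[review]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}{Remark}[section]
\newtheorem{assum}{Assumption}[section]
\newcommand{\proof}{\noindent {\bf Proof.}~}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\title{Input repetitions and the echo index: a lower bound without contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The \emph{echo index} of an input-driven system is the number of stable responses needed to account for almost all initial states. Ashwin and Ceni showed that if the input switches between finitely many multistable maps, and repeats each map for long enough, then the echo index is at least the number of entire attractor sequences. Their argument uses contraction to construct a pullback attracting solution for each sequence. We give a simpler proof that constructs no solutions and uses no contraction. At one suitably chosen time, the attractor sequences mark out disjoint balls. Each ball receives a definite amount of volume from the remote past, and so must contain one of the responses. The proof needs only continuous maps and asymptotically stable fixed points.
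\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

To rely on a recurrent neural network (RNN), one would like to know in how many ways it can respond to the same input. The classical requirement is the echo state property \cite{jaeger2001,manjunath2013}, under which the network forgets its initial state and has just one response. A network that stores information may have several, and Ceni, Ashwin, Livi and Postlethwaite \cite{ceni2020} introduced the echo index to count them.

Ashwin and Ceni \cite{ashwin2023} studied this index for inputs that switch between finitely many maps with hyperbolic attracting fixed points. Their main result \cite[Theorem 2.3]{ashwin2023} says that, for inputs with long blocks of repeated symbols, the index is at least the number $E$ of itineraries through these fixed points that are compatible with the input. The argument, which is the only earlier one we know of, has three stages. High iterates are shown to contract near the fixed points. A nested intersection then gives a pullback attracting entire solution for each itinerary. Finally these solutions are counted, with their relation to the definition of the index left implicit.

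Here we show that the count can be made directly, so that the first two stages are unnecessary. The definition of the index already supplies a list of responses, and we need only show that the list has at least $E$ entries. For this it is enough that long blocks map certain small balls into one another. Trapping of this kind is not new: it is familiar from dwell-time theory for switched systems with several equilibria \cite{alpcan2010,makarenkov2017} and from the composition of ``funnels'' in robotics \cite{burridge1999}. Detecting attractors by the volume they attract goes back to Milnor \cite{milnor1985}, and transporting measure from the remote past is used in \cite{newman2021}. The bound itself, and the notion of attractor sequence, are due to Ashwin and Ceni. Our contribution is the observation that trapping and volume suffice to prove it.

The rest of this section fixes the definitions. Sections~\ref{sec:volume} and \ref{sec:bound} contain the whole proof of the bound, which is Theorem~\ref{thm:main}. Section~\ref{sec:pullback}, on which that proof does not depend, recovers the statements of \cite{ashwin2023} about pullback attracting solutions. Section~\ref{sec:rnns} gives two small RNN examples, and Section~\ref{sec:conclusions} concludes.

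\subsection{Switching dynamics and input repetitions}

Let $X\subset\bR^n$ be a compact $n$-dimensional manifold with boundary, and let $\ell$ be Lebesgue measure. Neighbourhoods are relative to $X$. We write $B_\epsilon(x)=\{y\in X:|y-x|\leq\epsilon\}$; for $x\in X$ and $\epsilon>0$ this ball has positive measure. Given continuous maps $f_0,\ldots,f_{M-1}:X\to X$ and an input $\bv=\{v[k]\}_{k\in\bZ}$ with values in $\{0,\ldots,M-1\}$, we study
\begin{equation}
\label{eq:system}
x[k+1]=f_{v[k]}(x[k]).
\end{equation}
The evolution from time $s$ to time $k\geq s$ is
$$
\Phi_{s\to k}=f_{v[k-1]}\circ\cdots\circ f_{v[s]},\qquad \Phi_{k\to k}=\mathrm{id}.
$$
A \emph{block} of $\bv$ is a maximal interval, possibly infinite, on which $\bv$ is constant. We say $\bv$ has \emph{min repetition at least $m$} if every block has length at least $m$. In the notation of \cite{ashwin2023}, this means $m_i^-\geq m$ for all $i$.

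\subsection{Attracting solutions and the echo index}

We use \cite[Definitions 3.2--3.4]{ceni2020}. An \emph{entire solution} is a sequence $\by=\{y[k]\}_{k\in\bZ}$ satisfying \eqref{eq:system}. It \emph{uniformly attracts} a family of sets $N[k]\subset X$ if
\begin{equation}
\label{eq:uniform}
\lim_{t\to\infty}\ \sup_{s\in\bZ}\ \sup_{x\in N[s]}\big|\Phi_{s\to s+t}(x)-y[s+t]\big|=0.
\end{equation}
We call such a family an \emph{attracted neighbourhood} of $\by$ if each $N[k]$ is a compact neighbourhood of $y[k]$ and $f_{v[k]}(N[k])\subset N[k+1]$. An entire solution that has an attracted neighbourhood is a \emph{uniformly attracting entire solution} (UAES).

A \emph{decomposition} for $\bv$ is a list of UAESs $\by_1,\ldots,\by_r$ which, for every $\eta>0$, have attracted neighbourhoods $N_1,\ldots,N_r$ such that
\begin{equation}
\label{eq:cover}
\ell\Big(X\setminus\bigcup_{j=1}^r N_j[s]\Big)<\eta\quad\mbox{for all } s\in\bZ.
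\end{equation}
As in \cite{ashwin2023}, the \emph{echo index} $\cI(\bv)$ is the least size $r$ of a decomposition, and we put $\cI(\bv)=\infty$ if there is none. In \cite{ceni2020} the decomposition must also be \emph{proper}, meaning that $\inf_k|y_j[k]-y_{j'}[k]|>0$ for $j\neq j'$, and the index is called indefinite if no proper decomposition exists. We bound the size of every decomposition, so our results also hold for that version of the index whenever it is defined.

\section{A lower bound for the echo index}

We first give a test for a set to contain one of the responses. We then apply it to balls around the attractors of the individual maps.

\subsection{Locating responses by volume}
\label{sec:volume}

\begin{lem}
\label{lem:volume}
Let $\by_1,\ldots,\by_r$ be a decomposition for $\bv$, and let $k\in\bZ$. If $K\subset X$ is closed and
$$
\limsup_{s\to-\infty}\ \ell\big(\Phi_{s\to k}^{-1}(K)\big)>0,
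$$
then $K$ contains one of the points $y_1[k],\ldots,y_r[k]$.
\end{lem}

\proof
Otherwise these points are at positive distance from $K$. Given $\eta>0$, take $N_1,\ldots,N_r$ as in \eqref{eq:cover}. By \eqref{eq:uniform}, for all sufficiently negative $s$ none of the sets $\Phi_{s\to k}(N_j[s])$ meets $K$, and so $\ell(\Phi_{s\to k}^{-1}(K))<\eta$. As $\eta$ is arbitrary, this contradicts the hypothesis.
\qed

\subsection{Counting attractor sequences}
\label{sec:bound}

\begin{assum}
\label{assum:main}
For each $i=0,\ldots,M-1$:
\begin{itemize}
\item[(i)] The continuous map $f_i$ has distinct fixed points $x_i^0,\ldots,x_i^{L(i)-1}$ that are asymptotically stable, in the sense that $f_i^t\to x_i^j$ uniformly on a neighbourhood of $x_i^j$ as $t\to\infty$. We write $\cB_i^j=\{x\in X: f_i^t(x)\to x_i^j\}$ for the basins.
\item[(ii)] For every $j$ and every symbol $i'$ there is an index $P(i,j,i')$ with $x_i^j\in\cB_{i'}^{P(i,j,i')}$.
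\end{itemize}
\end{assum}

\begin{remark}
\label{rem:weaker}
This follows from \cite[Assumption 2.1]{ashwin2023}, which contains (ii) and asks that the maps be $C^1$ and the fixed points hyperbolic and stable. Indeed, if $q$ is fixed by $f_i$ and $Df_i(q)$ has spectral radius less than one, choose a norm in which $\|Df_i(q)\|<\lambda<1$. Then $\|f_i(x)-q\|\leq\lambda\|x-q\|$ on a small ball about $q$, which gives (i). We do not need the remaining requirements of \cite{ashwin2023}, that the maps be local diffeomorphisms almost everywhere and that the basins have full measure.
\end{remark}

An \emph{entire attractor sequence} for $\bv$ \cite{ashwin2023} is a sequence of indices with $A[k]=P(v[k-1],A[k-1],v[k])$ for all $k\in\bZ$. It is convenient to name the points instead of their indices. Let $S$ be the finite set of all the $x_i^j$. By (ii), the formula
$$
\pi_i(p)=\lim_{t\to\infty}f_i^t(p)
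$$
defines a map $\pi_i:S\to S$, and $\pi_i\circ\pi_i=\pi_i$. Setting $a[k+1]=x_{v[k]}^{A[k]}$ identifies the entire attractor sequences with the sequences $a:\bZ\to S$ such that
\begin{equation}
\label{eq:sequence}
a[k+1]=\pi_{v[k]}(a[k])\quad\mbox{for all }k\in\bZ.
\end{equation}

\begin{lem}
\label{lem:trap}
Suppose that Assumption~\ref{assum:main} holds. For every sufficiently small $\epsilon>0$, the balls $D_p=B_\epsilon(p)$, $p\in S$, are pairwise disjoint, and $f_i^t\to\pi_i(p)$ uniformly on $D_p$ for all $i$ and $p$. In particular, there is an $m\geq1$ such that
\begin{equation}
\label{eq:trap}
f_i^t(D_p)\subset D_{\pi_i(p)}\quad\mbox{for all $i$, all $p\in S$ and all $t\geq m$.}
\end{equation}
\end{lem}

\proof
Take an open neighbourhood of $\pi_i(p)$ on which $f_i^t\to\pi_i(p)$ uniformly. Some iterate of $f_i$ maps $p$ into it, and by continuity maps a ball about $p$ into it. There are only finitely many pairs $(i,p)$, so one $\epsilon$ and one $m$ serve for all of them.
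\qed

We can now prove the bound of Ashwin and Ceni.

\begin{thm}
\label{thm:main}
Suppose that Assumption~\ref{assum:main} holds, and let $m$ be as in Lemma~\ref{lem:trap}. If $\bv$ has min repetition at least $m$ and has $E$ distinct entire attractor sequences, then $\cI(\bv)\geq E$.
\end{thm}

\proof
Cut every block of $\bv$ into \emph{pieces} of length at least $m$ and less than $2m$, and call the first time of each piece a \emph{cut time}. Let $a$ be an entire attractor sequence. If $[s,s')$ is a piece with symbol $i$, then $\Phi_{s\to s'}=f_i^{s'-s}$ and $a[s']=\pi_i(a[s])$. Applying \eqref{eq:trap} piece by piece gives
\begin{equation}
\label{eq:follow}
\Phi_{s\to k}(D_{a[s]})\subset D_{a[k]}\quad\mbox{for all cut times } s\leq k.
\end{equation}

By \eqref{eq:sequence}, two attractor sequences that differ at some time differ at all earlier times. So there is a cut time $k$ at which the $E$ sequences take $E$ different values, and the corresponding balls $D_{a[k]}$ are disjoint. By \eqref{eq:follow}, each of these balls satisfies
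$$
\ell\big(\Phi_{s\to k}^{-1}(D_{a[k]})\big)\geq\min_{p\in S}\ell(D_p)>0\quad\mbox{for all cut times } s\leq k.
$$
If $\by_1,\ldots,\by_r$ is a decomposition, Lemma~\ref{lem:volume} puts one of the points $y_j[k]$ in each of the $E$ balls. Hence $r\geq E$.
\qed

\subsection{Relation to pullback attracting solutions}
\label{sec:pullback}

The proof of the bound is complete. We add two supplements to show that nothing in the original formulation has been lost.

First, \cite[Theorem 2.3]{ashwin2023} specifies its inputs indirectly, as those for which the conclusion of \cite[Lemma 2.2]{ashwin2023} holds. That conclusion gives, for each attractor sequence, an entire solution $\bx$ that runs through the prescribed basins and \emph{pullback attracts a $\delta$-neighbourhood of itself} for some $\delta>0$:
\begin{equation}
\label{eq:pullback}
\lim_{s\to-\infty}\ \sup_{z\in B_\delta(x[s])}\big|\Phi_{s\to k}(z)-x[k]\big|=0\quad\mbox{for every } k\in\bZ.
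\end{equation}
The basins of a map are disjoint, so different attractor sequences have different solutions. The following therefore gives the bound for every such input, whatever its block lengths.

\begin{cor}
\label{cor:pullback}
If an input $\bv$ has $E$ distinct entire solutions satisfying \eqref{eq:pullback}, then $\cI(\bv)\geq E$.
\end{cor}

\proof
At some early time $k$ the solutions take $E$ different values; surround these by disjoint closed balls. By \eqref{eq:pullback}, for all sufficiently negative $s$ the preimage of each under $\Phi_{s\to k}$ contains a $\delta$-ball. The measures of $\delta$-balls are bounded away from zero, because each contains a member of a fixed finite cover of $X$ by $\delta/2$-balls. Now apply Lemma~\ref{lem:volume}.
\qed

Second, one may want the attracting solutions themselves, even for inputs that have no decomposition. This is the only place where we use contraction. The construction is that of \cite[Lemma 2.2]{ashwin2023}, and is of a standard type \cite{kloeden2011}. We supply the nesting through \eqref{eq:follow}, and check that the attraction is uniform.

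\begin{thm}
\label{thm:exist}
Suppose that Assumption~\ref{assum:main} holds, that each $f_i$ is $C^1$, and that each $Df_i(x_i^j)$ has spectral radius less than one. Then there is an $m$ such that, for every $\bv$ with min repetition at least $m$ and every entire attractor sequence $A$, there is a UAES $\bx$ that satisfies \eqref{eq:pullback} and
$$
x[k]\in\cB_{v[k]}^{A[k]}\cap\cB_{v[k+1]}^{A[k+1]}\quad\mbox{for all } k\in\bZ.
$$
\end{thm}

\proof
By the mean value inequality (applied to a local $C^1$ extension at boundary points), $f_i$ is locally Lipschitz and contracts a small ball about each $x_i^j$ in the norm of Remark~\ref{rem:weaker}. A fixed iterate of $f_i$ maps a neighbourhood of $p\in S$ into the ball about $\pi_i(p)$. So we can choose $\epsilon$ as in Lemma~\ref{lem:trap}, $C\geq1$ and $0<\mu<1$ such that $f_i^t$ is $C\mu^{2t}$-Lipschitz on $D_p$ for all $i$, $p$ and $t\geq0$. Take $m$ so large that $C\mu^m\leq1$ and
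\begin{equation}
\label{eq:half}
f_i^t(D_p)\subset B_{\epsilon/2}(\pi_i(p))\quad\mbox{for all $i$, $p$ and $t\geq m-1$.}
\end{equation}
Cut $\bv$ into pieces as before. A whole piece of length $t$ contributes a Lipschitz factor at most $\mu^t$, so
\begin{equation}
\label{eq:diam}
\operatorname{diam}\Phi_{s\to k}(D_{a[s]})\leq2\epsilon C\mu^{k-s}\quad\mbox{for all $k$ and all cut times $s\leq k$.}
\end{equation}
By \eqref{eq:follow} these compact sets decrease as $s\to-\infty$. They therefore meet in a single point $x[k]$, and uniqueness gives $f_{v[k]}(x[k])=x[k+1]$.

Let $k'$ be the first cut time strictly after $k$, and put $N[k]=\Phi_{k\to k'}^{-1}(D_{a[k']})$. These compact sets satisfy $f_{v[k]}(N[k])\subset N[k+1]$ by \eqref{eq:follow}. They are uniformly attracted to $\bx$ by \eqref{eq:diam}, since $k'-k<2m$. Also $x[k']\in B_{\epsilon/2}(a[k'])$ by \eqref{eq:half}, and $\Phi_{k\to k'}$ is one of the finitely many uniformly continuous maps $f_i^t$ with $t<2m$. Hence $N[k]\supset B_\delta(x[k])$ for some $\delta>0$ independent of $k$. Thus $\bx$ is a UAES and satisfies \eqref{eq:pullback}.

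Finally, an iterate of $f_{v[k]}$ takes $x[k]$ into $D_{a[k']}=D_{a[k+1]}$, and by Lemma~\ref{lem:trap} this ball lies in both of the stated basins. So $x[k]$ lies in the first basin. If $v[k+1]=v[k]$, the two basins coincide. Otherwise $k+1$ is a cut time, and \eqref{eq:half} shows that $x[k]$ itself lies in $D_{a[k+1]}$.
\qed

\section{Examples from RNNs}
\label{sec:rnns}

\subsection{A network with no contracting iterate}

On $X=[-1,1]^2$ consider the two-neuron network
$$
f_i(x_1,x_2)=\big(\tanh x_1,\ \tanh(2x_2+u_i)\big),\qquad u_0=\tfrac14,\quad u_1=-\tfrac14.
$$
Since $\tanh\frac34>\frac12$, the second component maps $[\frac12,1]$ into its interior. It is increasing and strictly concave there, so its iterates converge uniformly on that interval to a fixed point $q_i^+$. By symmetry there is a similar point $q_i^-$ in $[-1,-\frac12]$. The iterates of the first component converge uniformly to $0$. Hence Assumption~\ref{assum:main} holds for the points $(0,q_i^\pm)$, and every input has two attractor sequences, one for each sign.

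Theorem~\ref{thm:main} gives $\cI(\bv)\geq2$ for long blocks. In fact this holds for every input, by Lemma~\ref{lem:volume} applied to the two invariant rectangles $\{\pm x_2\geq\frac12\}$. The argument by contraction is unavailable here, because $Df_i$ has the eigenvalue $1$ at every fixed point.

\subsection{A network whose responses merge}

On $X=[-1,1]$ take
$$
f_0(x)=\tanh 2x,\qquad f_1(x)=\tanh(2x-4).
$$
The map $f_0$ has hyperbolic stable fixed points $\pm c$, with basins $(0,1]$ and $[-1,0)$. We have $0<f_1'<\frac12$, so $f_1$ contracts $X$ to a fixed point $q<0$. All of \cite[Assumption 2.1]{ashwin2023} holds. Let $v[k]=0$ for $k<0$ and $v[k]=1$ for $k\geq0$. There are two attractor sequences, equal to $\pm c$ for $k\leq0$ and to $q$ afterwards. This is why the count in Theorem~\ref{thm:main} has to be made at an early time.

The bound $\cI(\bv)\geq2$ is attained. For $0<\gamma<c$, the solutions with $y_\pm[k]=\pm c$ for $k\leq0$ have attracted neighbourhoods given by $N_\pm[k]=\pm[\gamma,1]$ for $k\leq0$ and $N_\pm[k]=X$ for $k>0$. These leave uncovered a set of measure at most $2\gamma$.

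However, any two solutions converge to each other as $k\to\infty$, so no decomposition is proper. The index is therefore indefinite in the stricter sense of \cite{ceni2020}, and for that version the proviso ``whenever it is defined'' cannot be removed. The example also shows that the separate criterion for index one in \cite[Theorem 2.4]{ashwin2023} needs a hypothesis on how often the globally attracting map occurs in the input.

\section{Conclusions}
\label{sec:conclusions}

The lower bound of Ashwin and Ceni follows from two facts. Long blocks carry small balls along attractor sequences, and a closed set that receives a definite amount of volume from the remote past contains a member of every decomposition. Derivatives, contraction rates and limiting constructions play no part in this, and the required number of repetitions is just the transit time in \eqref{eq:trap}.

The argument gives no upper bound for the index, since it does not follow the states that never enter the balls $D_p$. Deciding when the index equals the number of attractor sequences would require control of the dynamics near the basin boundaries.

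\end{document}
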